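\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed
\numberwithin{equation}{section}

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\OP}{OP}
\newcommand{\cconv}{\overline{\conv}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bo}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rb}{\mathcal{R}_b}
\newcommand{\Lc}{\mathcal{L}}

\title{On the Solvability Sets of Linearly Parametric Polynomial Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Solvability Sets of Polynomial Optimization Problems}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The solvability set of a function $f$ consists of the vectors $u$ for which $f+\langle u,\cdot\rangle$ attains its infimum. We determine all solvability sets of polynomials on $\R^n$, $n\geq 2$. A set occurs if and only if it is semialgebraic, it contains the interior of its closed convex hull, and the extreme points of this hull form a set of dimension at most $n-2$. Thus, in the plane, a square occurs but a disc does not. Semialgebraic constraints produce no further sets. The proof rests on a one-sided polynomial approximation theorem with interpolation. With the same tool, we characterize the domains of the Fenchel conjugates of polynomials and the open solvability sets that are compatible with a given kernel.
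\end{abstract}

\section{Introduction}

Weakly homogeneous optimization problems, which include the polynomial ones, were studied by Hieu \cite{Hieu2020}, following the work of Gowda and Sossa \cite{GoSo} on variational inequalities. For a constraint set $K\subset\R^n$ and an objective function $f$, he considered the set $\Rc(K,f)$ of all $u\in\R^n$ such that $f+\langle u,\cdot\rangle$ has a minimizer on $K$. We call it the \textit{solvability set}. Two inner estimates of this set are given in \cite[Section 5]{Hieu2020}. One uses the \textit{kernel}, which is the solution set of the asymptotic problem, and the other uses the gradient of a convex objective function.

Here we ask which sets can be solvability sets when $f$ is a polynomial. For quadratic functions on polyhedra \cite{FW} and for convex polynomial programs \cite{BK}, a finite infimum is always attained, so the solvability set is convex. For general semialgebraic problems, Ph\d{a}m \cite{Pham} and Lee, Lee, and Ph\d{a}m \cite{LLP} found necessary and sufficient conditions for attainment, while Ahmadi and Zhang \cite{AZ} showed that testing attainment is strongly NP-hard already for unconstrained quartics. These results treat one objective function at a time, and they do not describe the shapes that $\Rc(K,f)$ may have. Ma and Sun \cite{MS} recently solved an inverse problem for linear perturbations of convex functions, in which the dimensions of the solution sets are prescribed. We know of no earlier work on the inverse problem for solvability sets of polynomials.

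Our main result, Theorem \ref{thm:main}, answers the question for every $n\geq2$. A set $R$ with closed convex hull $D$ is a solvability set exactly when $R$ is semialgebraic, $\inte D\subset R$, and the set of extreme points of $D$ has dimension at most $n-2$. The last condition comes from the kernel. It says that almost all of the boundary of $D$ is covered by segments, and it recalls Jelonek's theorem \cite{Jel} that the non-properness set of a generically finite real polynomial map is covered by polynomial curves. On the boundary of $D$, the parameters for which a solution exists can form \textit{any} semialgebraic set. Each such $R$ is realized by an unconstrained problem in the same $n$ variables, all of whose solution sets are bounded. We also characterize the sets of parameters with finite optimal value (Theorem \ref{thm:dom}) and the open solvability sets that occur with a prescribed kernel (Theorem \ref{thm:kernel}).

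The necessity of these conditions follows from the normalization argument used in \cite{Hieu2018,Hieu2020}, and most of our work concerns their sufficiency. We first design a semialgebraic function with the required behavior. We then replace it by a polynomial which lies above it, comes close to it near one set of positive codimension, and agrees with a given polynomial on another. The closest earlier results on this step are those of Ferrarotti, Fortuna, and Wilson \cite{FFW00,FFW02}, who approximate a semialgebraic set near a point by an algebraic set. Lemma \ref{lm:zero} is a global variant of their theorem and uses their way of removing inequalities. Related devices appear in the study of polynomial images of $\R^n$ \cite{FGU}.

Section \ref{sec:pre} fixes the notation and recalls some semialgebraic and convex geometry. The necessary conditions are derived in Section \ref{sec:nec}, and the approximation theorem is proved in Section \ref{sec:approx}. Section \ref{sec:bd} shows how to control the existence of solutions for boundary parameters. Sections \ref{sec:main} and \ref{sec:kernel} contain the characterizations.

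\section{Preliminaries}\label{sec:pre}

We assume throughout that $n\geq 2$. Let $K\subset\R^n$ be nonempty and closed, and let $f$ be continuous on $K$. We write $\OP(K,f)$ for the problem of minimizing $f$ on $K$, and $\Sol(K,f)$ for its solution set. For any function $f$ and any $u\in\R^n$, we put $f_u:=f+\langle u,\cdot\rangle$. Our objects are the three sets
\begin{align*}
\Rb(K,f)&:=\{u\in\R^n:\Sol(K,f_u)\text{ is nonempty and bounded}\},\\
\Rc(K,f)&:=\{u\in\R^n:\Sol(K,f_u)\text{ is nonempty}\},\\
\Lc(K,f)&:=\{u\in\R^n: f_u\text{ is bounded from below on }K\}.
\end{align*}
One has $\Rb(K,f)\subset\Rc(K,f)\subset\Lc(K,f)$, and $-\Lc(\R^n,f)$ is the domain of the Fenchel conjugate $f^*$.

The asymptotic cone $K^\infty$ consists of the limits of the sequences $x^k/t_k$ with $x^k\in K$ and $t_k\to+\infty$. Suppose that $K$ is unbounded. As in \cite{Hieu2020}, $f$ is \textit{weakly homogeneous of degree $\alpha>0$ relative to $K$} if $f(x)-f^\infty(x)=o(\|x\|^\alpha)$ on $K$, where $f^\infty$ is continuous and positively homogeneous of degree $\alpha$ on a closed cone containing $K$. The \textit{kernel} is $\K(K,f):=\Sol(K^\infty,f^\infty)$. For a nonconstant polynomial, we always take $\alpha=\deg f$ and let $f^\infty$ be the leading form.

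\medskip
We use the following facts from semialgebraic geometry \cite{BCR,vdD}, with the convention $\dim\emptyset=-1$. Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Semialgebraic maps do not increase dimension, and injective ones preserve it. A nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$ and is a finite union of locally closed semialgebraic sets. If $S$ is closed, then it is a finite union of sets $\{b_1\geq0,\dots,b_k\geq0\}$ with polynomials $b_j$ \cite[Theorem 2.7.2]{BCR}.

A subset of $\R^m$ is called \textit{thin} if it is semialgebraic and has dimension less than $m$. A semialgebraic set is thin if and only if it has measure zero, and if and only if some nonzero polynomial vanishes on it.

The letters $L,M,N$, with or without indices, denote positive integers. For $z\in\R^m$, we put
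$$\rho(z):=2+\|z\|^2,\qquad \Bo_N(z):=\{z'\in\R^m:\|z'-z\|\leq\rho(z)^{-N}\}.$$
Note that
\begin{equation}\label{eq:rho}
\rho(z')\leq2\rho(z)\leq\rho(z)^2\quad\text{whenever }\|z'-z\|\leq1 .
\end{equation}

\begin{lemma}\label{lm:basic} The following assertions hold.
\begin{description}
\item[\rm(a)] If a semialgebraic function $\psi:S\to\R$ is bounded on bounded subsets of $S\subset\R^m$, then $|\psi|\leq\rho^L$ on $S$ for some $L$.
\item[\rm(b)] Given a continuous semialgebraic function $\psi:\R^m\to\R$ and $N$, there is $N'\geq N$ such that $|\psi(z')-\psi(z)|\leq\rho(z)^{-N}$ for all $z$ and all $z'\in\Bo_{N'}(z)$.
\item[\rm(c)] Given a nonzero polynomial $p$ on $\R^m$ and $N$, there is $M$ such that every ball $\Bo_N(z)$ contains a point at which $\rho^Mp^2\geq1$.
\end{description}
\end{lemma}

\begin{proof}
(a) For large $r$, the function $r\mapsto\sup\{|\psi(z)|:z\in S,\|z\|\leq r\}$ is finite and semialgebraic, so it grows at most polynomially \cite[Proposition 2.6.1]{BCR}. Since $\rho\geq2$, constants can be absorbed into the exponent.

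(b) Let $r(z)$ be the largest $r\in(0,1]$ such that the required inequality holds for $\|z'-z\|\leq r$. By uniform continuity on compact sets, $1/r(z)$ is bounded on bounded sets, and (a) applies to it.

(c) Let $d=\deg p$. For $r>0$, the leading form of $y\mapsto p(z+ry)$ is $r^d$ times that of $p$. All norms on the space of polynomials of degree at most $d$ are equivalent, so $\max_{\|y\|\leq1}|p(z+ry)|\geq cr^d$ with $c>0$ independent of $z$ and $r$. By \eqref{eq:rho}, some $z'\in\Bo_N(z)$ satisfies $p(z')^2\geq c^2\rho(z)^{-2Nd}\geq c^2\rho(z')^{-4Nd}$. \qed
\end{proof}

Let $D\subset\R^n$ be closed and convex. We denote by $\ext D$ its set of extreme points and by $\partial D$ its boundary in $\R^n$, so that $\partial D=D$ when $\inte D=\emptyset$. Each $u\in\partial D$ has an \textit{inner normal}, i.e., a vector $\nu\neq0$ with $\langle\nu,v-u\rangle\geq0$ for all $v\in D$. If $D\neq\emptyset$, then $D^\infty$ is the recession cone of $D$.

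\begin{definition}\label{def:dev}
A closed convex semialgebraic set $D\subset\R^n$ is said to be \textit{developable} if $\dim(\ext D)\leq n-2$.
\end{definition}

\begin{remark}\label{rmk:dev}
Every closed convex semialgebraic set with empty interior is developable. Indeed, either it has at most one point, or its extreme points lie in its relative boundary. Polyhedra and closed convex semialgebraic cones are developable, whereas Euclidean balls are not. In $\R^2$, developability means that there are finitely many extreme points, so the developable sets are the polyhedra.
\end{remark}

\section{Properties of the Solvability Set}\label{sec:nec}

This section collects the restrictions that a solvability set must obey. The first one is classical (cf. \cite[Theorem 11.8]{RW}).

\begin{proposition}\label{prop:int}
The set $\Lc(K,f)$ is convex, and $\inte\Lc(K,f)\subset\Rb(K,f)$. In particular, $\Rb(K,f)$, $\Rc(K,f)$, and $\Lc(K,f)$ have the same interior.
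\end{proposition}

\begin{proof}
The function $u\mapsto\inf_Kf_u$ is concave, which gives the convexity. If $\varepsilon>0$ and $\Lc(K,f)$ contains $u\pm\varepsilon e_i$ for all coordinate vectors $e_i$, then $f_u(x)\geq\varepsilon\max_i|x_i|-c$ on $K$ for a constant $c$. Hence $f_u$ is coercive on $K$. \qed
\end{proof}

The next proposition says that the normal of a separating hyperplane can be found in the kernel. Taking $v=0$ in it, one recovers \cite[Theorem 5.1]{Hieu2020}.

\begin{proposition}\label{prop:normal}
Assume that $f$ is weakly homogeneous of degree $\alpha>1$ relative to $K$ and that $\Lc(K,f)\neq\emptyset$. For each $u\notin\inte\Lc(K,f)$, there is a unit vector $\nu\in\K(K,f)$ such that $\langle\nu,v-u\rangle\geq0$ for all $v\in\Lc(K,f)$. Moreover, $f^\infty(\nu)=0$.
\end{proposition}

\begin{proof}
Take $u^k\notin\Lc(K,f)$ with $u^k\to u$, and $x^k\in K$ with $\|x^k\|\geq k$ and
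\begin{equation}\label{eq:neg}
f(x^k)+\langle u^k,x^k\rangle\leq0 .
\end{equation}
We may assume that $x^k/\|x^k\|\to\nu\in K^\infty$. Dividing \eqref{eq:neg} by $\|x^k\|^\alpha$ gives $f^\infty(\nu)\leq0$ in the limit. Let $v\in\Lc(K,f)$, say $f_v\geq c$ on $K$. The same normalization of this inequality shows that $f^\infty\geq0$ on $K^\infty$. Thus $f^\infty(\nu)=0$ and $\nu\in\K(K,f)$. Finally, \eqref{eq:neg} yields $\langle v-u^k,x^k\rangle\geq c$. Dividing by $\|x^k\|$ and passing to the limit, we obtain $\langle v-u,\nu\rangle\geq0$. \qed
\end{proof}

\begin{proposition}\label{prop:nec}
Assume that $K$ is semialgebraic and $f$ is a polynomial. Let $R$ be one of the sets $\Rb(K,f)$, $\Rc(K,f)$, $\Lc(K,f)$, and let $D=\cconv R$. Then $R$ is semialgebraic, $\inte D\subset R$, and $D$ is developable.
\end{proposition}

\begin{proof}
The sets $R$ and $D$ are defined by first-order formulas, so they are semialgebraic. By Remark \ref{rmk:dev}, we may assume that $\inte D\neq\emptyset$. Then the convex set $\Lc(K,f)$ has interior points, and Proposition \ref{prop:int} shows that $D=\overline{\Lc(K,f)}$ and $\inte D=\inte\Lc(K,f)\subset R$. If $K$ is bounded, then $D=\R^n$. If $f$ is affine, then $D$ is a translate of a convex cone. In both cases $D$ has at most one extreme point.

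In the remaining case, Proposition \ref{prop:normal} gives a semialgebraic map $\nu$ which assigns to each $u\in\partial D$ a unit inner normal with $f^\infty(\nu(u))=0$. Since $f^\infty$ is a nonzero form, the image of $\nu$ has dimension at most $n-2$. Put $Y:=\partial D\setminus\ext D$. If $\nu(u)=\nu(u')$ with $u\neq u'$, then the open segment between $u$ and $u'$ lies in a supporting hyperplane, hence in $Y$, and so $u\in\overline Y$. Therefore $\nu$ is injective on $\ext D\setminus\overline Y$, and this set has dimension at most $n-2$. The rest of $\ext D$ lies in $\overline Y\setminus Y$, which also has dimension at most $n-2$. \qed
\end{proof}

The following examples show that the solvability set of an unconstrained problem can be nonconvex, and that it can be compact with nonempty interior.

\begin{example}\label{ex:line}
For the well-known polynomial $f=x_1^2+(x_1x_2-1)^2$, restriction to the hyperbola $x_1x_2=1$ shows that $\Lc(\R^2,f)=\R\times\{0\}$ and $\inf f_u=-u_1^2/4$ on this line. Hence $\Rc(\R^2,f)=(\R\setminus\{0\})\times\{0\}$.
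\end{example}

\begin{example}\label{ex:square}
Let $f=x_1^2x_2^2+(x_1^4x_2^4-x_1^2-x_2^2)^2$. We claim that $\Rc(\R^2,f)=[-1,1]^2$. With $\tau=x_1^2x_2^2$ and $r=\|x\|>0$, one has
$$f=\tau+(\tau-r)^2(\tau+r)^2\geq r+(\tau-r)+r^2(\tau-r)^2\geq r-\frac1{4r^2}.$$
The curve $\tau=r$ has branches asymptotic to the four half-axes, and $f=r$ on it. So $f_u$ is unbounded from below if $u\notin[-1,1]^2$. Let $u\in[-1,1]^2$. Along a sequence with $r\to+\infty$ and $f_u\leq0$, we have $\tau\leq f\leq2r$. Hence $\min\{|x_1|,|x_2|\}\to0$, and $f_u\geq r-|x_1|-|x_2|-1/(4r^2)\to0$. As $f_u(0)=0$, either the origin is a solution or all minimizing sequences are bounded. In both cases a solution exists.
\end{example}

\section{Polynomial Majorants of Semialgebraic Functions}\label{sec:approx}

In Example \ref{ex:square}, the polynomial imitates the function $\|x\|$ along a curve close to the axes and is large away from them. In this section we show that any continuous semialgebraic function can be imitated in this way near any thin set. We begin with a global variant of the approximation theorem of \cite{FFW02}.

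\begin{lemma}\label{lm:zero}
Let $Y\subset\R^m$ be closed and thin, let $U\supset Y$ be open and semialgebraic, and let $N$ be given. There is a polynomial $P$ such that $|P|>1$ outside $U$ and $P$ has a zero in $\Bo_N(y)$ for every $y\in Y$.
\end{lemma}

\begin{proof}
If the lemma holds for finitely many sets, then the product of the corresponding polynomials works for their union. So we may assume that $Y=\{b_1\geq0,\dots,b_k\geq0\}$. The continuous function $\max_j(-b_j)$ is positive on the closed set $\R^m\setminus U$. By Lemma \ref{lm:basic}(a), it exceeds $2\rho^{-L}$ there for some $L$. Put $c_j:=1+\rho^Lb_j$. Then $\min_jc_j<-1$ outside $U$, and $c_j\geq1$ on $Y$. By Lemma \ref{lm:basic}(b), after increasing $N$ we have $c_j\geq0$ on $\Bo_N(y)$ for all $j$ and all $y\in Y$.

Let $P_0$ be a nonzero polynomial vanishing on $Y$, and let $N':=2N+k$. For $j=1,\dots,k$, define
$$P_j:=(2+c_j^2)\rho^{M_j}P_{j-1}^2-c_j,$$
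where $M_j$ is given by Lemma \ref{lm:basic}(c) for $P_{j-1}$ and $N'$. Every ball $\Bo_{N'}(z)$ contains a point where $P_j>0$. In particular $P_j\neq0$, so the recursion is well defined. We show that $P:=P_k$ has the required properties.

At a point where $|P_j|\leq1$, one has $c_j\geq-1$ and $P_{j-1}^2\leq(1+c_j)/(2+c_j^2)\leq1$. By descending induction, $|P_k|\leq1$ implies $\min_jc_j\geq-1$. Hence $|P|>1$ outside $U$.

Let $y\in Y$. We find zeros $z^j$ of $P_j$ with $\|z^j-y\|\leq\frac jk\rho(y)^{-N}$, starting from $z^0=y$. Given $z^{j-1}$, we have $P_j(z^{j-1})=-c_j(z^{j-1})\leq0$. By the intermediate value theorem, $P_j$ has a zero $z^j$ in $\Bo_{N'}(z^{j-1})$. By \eqref{eq:rho}, the radius of this ball is at most $2^{-k}\rho(y)^{-N}\leq\frac1k\rho(y)^{-N}$. This completes the induction. \qed
\end{proof}

\begin{theorem}\label{thm:approx}
Let $q$ be a polynomial and $\varphi$ a continuous semialgebraic function on $\R^n$ with $\varphi\leq q$. Let $A,X\subset\R^n$ be thin, and let $N$ be given. Then there is a polynomial $f$ on $\R^n$ such that:
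\begin{description}
\item[\rm(i)] $f\geq\varphi$, and $f(x)=\varphi(x)$ only if $q(x)=\varphi(x)$;
\item[\rm(ii)] $f=q$ on $X$;
\item[\rm(iii)] for each $a\in A$, there is $x\in\Bo_N(a)$ with $f(x)\leq\varphi(a)+\rho(a)^{-N}$.
\end{description}
\end{theorem}

\begin{proof}
We first solve the problem with an additional variable $s$, and then substitute a rapidly varying polynomial for $s$. Let $p_0$ be a nonzero polynomial vanishing on $X$, and put
$$\Psi(x,s):=q(x)+s\,p_0(x)^2,\qquad U:=\{(x,s)\in\R^{n+1}:\Psi(x,s)>\varphi(x)\}.$$
Let $\eta(a):=\rho(a)^{-N-2}\leq\frac14\rho(a)^{-N}$. By \eqref{eq:rho},
\begin{equation}\label{eq:eta}
\rho(x,s)^{-2N-4}\leq\eta(a)\quad\text{whenever }\|x-a\|\leq1 .
\end{equation}

\textit{Step 1.} By Lemma \ref{lm:basic}(b) and (c), there are $M_0$ and a semialgebraic map $x^1:A\to\R^n$ such that $x^1=x^1(a)$ satisfies
$$\|x^1-a\|\leq\eta(a),\qquad|\varphi(x^1)-\varphi(a)|\leq\eta(a),\qquad\rho(x^1)^{M_0}p_0(x^1)^2\geq1 .$$
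Define $z^1(a)=(x^1(a),s_1(a))$ by the equation $\Psi(z^1(a))=\varphi(x^1(a))+\eta(a)$. The map $z^1$ is semialgebraic and bounded on bounded subsets of $A$. The closure $Y$ of $z^1(A)$ is thin in $\R^{n+1}$. If $z^1(a^k)$ converges, then $\{a^k\}$ is bounded, so $\eta(a^k)$ stays away from zero. Hence $Y\subset U$.

\textit{Step 2.} Let $N_1$ be given by Lemma \ref{lm:basic}(b) for $\Psi$ and $2N+4$, and let $P$ be given by Lemma \ref{lm:zero} for $Y$, $U$, and $N_1$. Put
$$\Phi(x,s):=\Psi(x,s)+(1+s^2)\,p_0(x)^2P(x,s)^2 .$$
If $p_0(x)=0$, then $\Phi(x,s)=q(x)$. If $p_0(x)\neq0$, then $\Phi(x,s)>\varphi(x)$. Indeed, this is clear on $U$, and outside $U$ we have
$$\Phi(x,s)>q(x)+(s+1+s^2)p_0(x)^2>q(x)\geq\varphi(x).$$
Consequently, for \textit{every} polynomial $\sigma$ on $\R^n$, the polynomial $f(x):=\Phi(x,\sigma(x))$ satisfies (i) and (ii).

Choose semialgebraically a zero $z^2(a)=(x^2(a),s_2(a))$ of $P$ in $\Bo_{N_1}(z^1(a))$. From \eqref{eq:eta} and the choice of $N_1$,
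\begin{equation}\label{eq:z2}
\|x^2(a)-a\|\leq2\eta(a),\qquad\Phi(z^2(a))=\Psi(z^2(a))\leq\varphi(a)+3\eta(a).
\end{equation}

\textit{Step 3.} It remains to choose $\sigma$. Since $z^2$ is bounded on bounded subsets of $A$, Lemma \ref{lm:basic}(a) gives $L$ with $\rho(z^2(a))\leq\rho(a)^L$. By \eqref{eq:rho},
\begin{equation}\label{eq:s2}
|s_2(a)|\leq\rho(z^2(a))\leq\rho(x)^{2L}\quad\text{whenever }\|x-a\|\leq1 .
\end{equation}
Let $N_2$ be given by Lemma \ref{lm:basic}(b) for $\Phi$ and $2N+4$, and put $N_3:=2LN_2$. If $x\in\Bo_{N_3}(x^2(a))$, then $(x,s_2(a))\in\Bo_{N_2}(z^2(a))$, by \eqref{eq:s2} applied at $x^2(a)$. For such $x$, \eqref{eq:eta} and \eqref{eq:z2} give
\begin{equation}\label{eq:z3}
\|x-a\|\leq3\eta(a),\qquad\Phi(x,s_2(a))\leq\varphi(a)+4\eta(a).
\end{equation}

The set $x^2(A)$ is thin in $\R^n$, so a nonzero polynomial $p$ vanishes on it. Let $M$ be given by Lemma \ref{lm:basic}(c) for $p$ and $N_3$, and put
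$$\sigma:=\rho^{2L}(2\rho^Mp^2-1).$$
By \eqref{eq:s2}, $\sigma\leq s_2(a)$ at the center of $\Bo_{N_3}(x^2(a))$, and $\sigma\geq s_2(a)$ at some point of this ball. Thus $\sigma(x)=s_2(a)$ for some $x$ in the ball, and (iii) follows from \eqref{eq:z3}. \qed
\end{proof}

\begin{remark}\label{rmk:inf}
Properties (i) and (iii) imply that, for all $u\in\R^n$ and $a\in A$,
\begin{equation}\label{eq:inf}
\inf\varphi_u\leq\inf f_u\leq\varphi_u(a)+\frac{1+\|u\|}{\rho(a)}.
\end{equation}
In particular, if $\varphi_u$ has a minimizing sequence in $A$ that tends to infinity, then $\inf f_u=\inf\varphi_u$. This includes the case $\inf\varphi_u=-\infty$.
\end{remark}

\section{Existence of Solutions for Boundary Parameters}\label{sec:bd}

Approximation alone does not decide whether an infimum is attained, since this may depend on an exact tie between a finite point and a sequence tending to infinity. In this section we produce such ties by repeated use of the interpolation in Theorem \ref{thm:approx}.

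Fix a nonempty closed convex semialgebraic set $D\subset\R^n$, not necessarily developable. For a polynomial $q$ on $\R^n$ and a continuous semialgebraic function $w:D\to\R$, we define the \textit{contact sets}
$$\Gamma_{q,w}(v):=\{x\in\R^n:q(x)+\langle v,x\rangle+w(v)=0\},\quad v\in D,$$
and we put $T(q,w):=\{u\in\partial D:\Gamma_{q,w}(u)\neq\emptyset\}$.

\begin{definition}\label{def:adm}
The pair $(q,w)$ is said to be \textit{admissible} if:
\begin{description}
\item[\rm(A1)] $w(v)\geq\frac12\|v\|^2$ for all $v\in D$;
\item[\rm(A2)] $q(x)+\langle v,x\rangle+w(v)\geq0$ for all $x\in\R^n$ and $v\in D$;
\item[\rm(A3)] for each $u\in\partial D$, there is $a\in\R^n$ with $\Sol(D,w_a)=\{u\}$;
\item[\rm(A4)] $\Gamma_{q,w}(u)$ is bounded for each $u\in\partial D$.
\end{description}
\end{definition}

\begin{remark}\label{rmk:contact}
Suppose that (A2) holds and $x\in\Gamma_{q,w}(v)$. Then $x$ minimizes $q_v$ on $\R^n$, so $v=-\nabla q(x)$. Hence $x$ lies in no other contact set, and (A2) gives $\Sol(D,w_x)=\{v\}$.
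\end{remark}

The following lemma allows us to add a relatively open set to $T(q,w)$, or to intersect $T(q,w)$ with a closed set.

\begin{lemma}\label{lm:step}
Let $(q,w)$ be admissible, and let $F\subset\partial D$ be closed and semialgebraic. There exist $\tilde q$ and $\tilde w$ such that $(\tilde q,\tilde w)$ and $(q,\tilde w)$ are admissible, and
$$T(\tilde q,\tilde w)=T(q,w)\cup(\partial D\setminus F),\qquad T(q,\tilde w)=T(q,w)\cap F .$$
\end{lemma}

\begin{proof}
We may assume that $O:=\partial D\setminus F$ is nonempty. Put $\delta(v):=\min\{1,\dist(v,F)\}$, with $\delta=1$ if $F=\emptyset$. This function is $1$-Lipschitz. We write $t_+=\max\{t,0\}$. By (A1), the minima over $D$ below are attained and depend continuously on the parameters.

\textit{Step 1: the points near which $q$ will be lowered.} For $u\in O$ and $a\in\R^n$, let
$$\gamma(u,a):=\min_{v\in D}\Big\{w_a(v)-w_a(u)+\big(\tfrac12\delta(u)-\|v-u\|\big)_+\Big\},$$
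and let $W(u):=\{a\in\R^n:\gamma(u,a)>(1+\|u\|)/\rho(a)\}$. If $a$ is given by (A3), then $\gamma(u,a)>0$. If $\nu$ is an inner normal at $u$, then $\gamma(u,a+t\nu)\geq\gamma(u,a)$ for $t\geq0$. So $a+t\nu\in W(u)$ for large $t$, and $W(u)$ is nonempty. Choose semialgebraically $a(u)\in W(u)$ with
$$\|a(u)\|<1+\inf\{\|a\|:a\in W(u)\}.$$
By the continuity of $\gamma$, we have $a(u)\in W(u')$ for all $u'\in O$ near $u$. Hence the map $a(\cdot)$ is locally bounded, and so it is bounded on compact subsets of $O$.

\textit{Step 2: the function to be approximated.} For $v\in D$ and $x\in\R^n$, put
$$\theta(v,x):=\sup_{u\in O}\big(\tfrac12\delta(u)-\|v-u\|-\|x-a(u)\|\big)_+ .$$
This function is Lipschitz and semialgebraic, and $0\leq\theta(v,x)\leq\frac12\delta(v)$. We claim that, for each nonempty compact set $V\subset D\setminus F$, there is $r_V>0$ such that
\begin{equation}\label{eq:theta}
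\theta(v,x)=0\quad\text{for all }v\in V\text{ and }\|x\|\geq r_V .
\end{equation}
Indeed, suppose that $v\in V$ and the term with index $u$ is positive. Then $\|v-u\|<\frac12\delta(u)\leq\frac12$, and so $\delta(v)\leq\frac32\delta(u)$. Thus $u$ belongs to
$$\{u\in\partial D:\dist(u,V)\leq\tfrac12,\ \delta(u)\geq\tfrac23\min\nolimits_V\delta\},$$
which is a compact subset of $O$. Since also $\|x-a(u)\|<\frac12$, the claim follows from Step 1.

Define the continuous semialgebraic function
$$\varphi(x):=-\min_{v\in D}\{w(v)+\langle v,x\rangle+\theta(v,x)\}.$$
By (A2), $\varphi\leq q$. For $u\in O$, we have $\theta(v,a(u))\geq(\frac12\delta(u)-\|v-u\|)_+$, and therefore
\begin{equation}\label{eq:dip}
\varphi_u(a(u))+w(u)\leq-\gamma(u,a(u))<-\frac{1+\|u\|}{\rho(a(u))}.
\end{equation}

\textit{Step 3: the new pair.} Select semialgebraically one point of $\Gamma_{q,w}(u)$ for each $u\in T(q,w)$, and let $X$ be the set of selected points. Both $X$ and $A:=a(O)$ are thin, because $\dim\partial D\leq n-1$. Let $\tilde q$ be the polynomial given by Theorem \ref{thm:approx} for $q,\varphi,A,X$, and $N=1$. From the definition of $\varphi$, and from \eqref{eq:inf} and \eqref{eq:dip}, we get
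\begin{align}
\tilde q_v(x)+w(v)\geq\varphi_v(x)+w(v)&\geq-\theta(v,x)&&(v\in D,\ x\in\R^n),\label{eq:low}\\
\inf\tilde q_u+w(u)&<0&&(u\in O).\label{eq:strict}
\end{align}
Put
$$\tilde w(v):=\max\{w(v),-\inf\tilde q_v\},\quad v\in D.$$
By \eqref{eq:low}, $w\leq\tilde w\leq w+\frac12\delta$. Hence $\tilde w=w$ on $F$, and $\tilde w$ is continuous at the points of $F$. On a compact set $V\subset D\setminus F$, \eqref{eq:theta} and \eqref{eq:low} give
$$\tilde w(v)=\max\Big\{w(v),-\min_{\|x\|\leq r_V}\tilde q_v(x)\Big\}.$$
So the semialgebraic function $\tilde w$ is continuous on all of $D$. The pair $(\tilde q,\tilde w)$ satisfies (A1) and (A2) by construction.

Let $u\in O$. By \eqref{eq:strict}, $\tilde w(u)=-\inf\tilde q_u>w(u)$. By \eqref{eq:theta} and \eqref{eq:low}, $\tilde q_u\geq-w(u)$ outside a ball. Hence $\Gamma_{\tilde q,\tilde w}(u)=\Sol(\R^n,\tilde q_u)$ is nonempty and bounded. By Remark \ref{rmk:contact}, $\tilde w$ satisfies (A3) at $u$.

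Let $u\in F$. Since $\tilde w\geq w$ with equality at $u$, the vector $a$ in (A3) for $w$ also works for $\tilde w$. If $x\in\Gamma_{\tilde q,\tilde w}(u)$, then \eqref{eq:low} and $\theta(u,x)=0$ force $\tilde q(x)=\varphi(x)$. By Theorem \ref{thm:approx}(i), $q(x)=\tilde q(x)$. Thus $\Gamma_{\tilde q,\tilde w}(u)\subset\Gamma_{q,w}(u)$. Conversely, if $\Gamma_{q,w}(u)$ is nonempty, then its selected point lies in $\Gamma_{\tilde q,\tilde w}(u)$ by Theorem \ref{thm:approx}(ii).

This proves the assertions about $(\tilde q,\tilde w)$. The pair $(q,\tilde w)$ satisfies (A1) and (A3), which concern only $\tilde w$, and it satisfies (A2) because $\tilde w\geq w$. Finally, $\Gamma_{q,\tilde w}(u)$ equals $\Gamma_{q,w}(u)$ for $u\in F$ and is empty for $u\in O$. \qed
\end{proof}

\begin{proposition}\label{prop:pair}
For every semialgebraic set $T\subset\partial D$, there is an admissible pair $(q,w)$ with $T(q,w)=T$.
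\end{proposition}

\begin{proof}
We argue by induction on $\dim T$. For $T=\emptyset$, take $q(x)=\frac12\|x\|^2+1$ and $w(v)=\frac12\|v\|^2$. If $T\neq\emptyset$, let $F$ be the closure of $\overline T\setminus T$. Then $\dim F<\dim T$, so the assertion holds for $T\cap F$. Since $\overline T\setminus F=T\setminus F$, one has
$$T=\big((T\cap F)\cup(\partial D\setminus F)\big)\cap\overline T .$$
It remains to apply Lemma \ref{lm:step} twice, first with $F$ and then with $\overline T$. \qed
\end{proof}

\section{Characterization of Solvability Sets}\label{sec:main}

We now prove the converse of Proposition \ref{prop:nec}. To exclude solutions for all parameters outside a given set, we need minimizing sequences for these parameters that lie in a single thin set. Developability is what makes this possible, as the next three lemmas show. In these lemmas, \textit{$R$ is nonempty and semialgebraic, $D:=\cconv R$ is developable, $\inte D\subset R$, and $T:=R\cap\partial D$.}

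\begin{lemma}\label{lm:cone}
There is a thin cone $V\subset\R^n$ such that, for each $u\notin D$, some $\nu\in V$ satisfies $\inf_{v\in D}\langle\nu,v-u\rangle>0$.
\end{lemma}

\begin{proof}
If $D$ lies in a hyperplane with normal $e$, take $V=\R e\cup e^\perp$. A point off the hyperplane is separated by $e$ or $-e$, and a point of the hyperplane outside $D$ is separated by a vector of $e^\perp$.

Suppose that $\inte D\neq\emptyset$. Let $V$ be the set of inner normals at those boundary points where the supporting hyperplane is unique. By \cite[Theorem 18.8]{Rock}, $D$ is the intersection of the corresponding closed half-spaces, which gives the separation property. Each of these boundary points contributes one ray to $V$. So the extreme points contribute a set of dimension at most $(n-2)+1$. If $\nu$ is an inner normal at a non-extreme point, then $\langle\nu,\cdot\rangle$ has more than one minimizer on $D$. The support function of $D$ is then finite but not differentiable at $-\nu$. A proper convex function is differentiable at almost every point of its domain \cite[Theorem 25.5]{Rock}, so these vectors form a set of measure zero. Hence the semialgebraic set $V$ is thin. \qed
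\end{proof}

\begin{lemma}\label{lm:G}
There is a closed semialgebraic set $G$ such that
$$T\subset G\subset D,\qquad\dim(G\setminus R)\leq n-2,\qquad\cconv(G\cap R)=D .$$
\end{lemma}

\begin{proof}
If $\inte D=\emptyset$, take $G=\overline R$. Otherwise, fix $u^0\in\inte D$, let $\Lambda$ be the lineality space of $D$, and put $E:=\ext(D\cap\Lambda^\perp)$. We have $\dim E\leq n-2$, by assumption if $\Lambda=\{0\}$ and by Remark \ref{rmk:dev} otherwise. Moreover, $D=\conv E+D^\infty$ by \cite[Theorem 18.5]{Rock}. Let
$$H:=(u^0+D^\infty)\cup\{u^0+t(e-u^0):e\in\overline E,\ 0\leq t<1\}\subset\inte D,$$
and put $G:=\overline T\cup\overline E\cup H$. Consider a convergent sequence $u^0+t_k(e^k-u^0)$ with $e^k\in\overline E$ and $0\leq t_k<1$. Its limit lies in $H\cup\overline E$ if $\{e^k\}$ has a bounded subsequence, and in $u^0+D^\infty$ otherwise. Hence $G$ is closed. The set $G\setminus R$ lies in $(\overline T\setminus T)\cup\overline E$, which has dimension at most $n-2$. Finally, $H\subset G\cap R$, the set $\cconv H$ contains $E$, and its recession cone contains $D^\infty$. Thus $\cconv H=D$. \qed
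\end{proof}

\begin{lemma}\label{lm:escape}
Let $G$ be as in Lemma \ref{lm:G}. Let $\omega:G\to\R\cup\{+\infty\}$ be lower semicontinuous, semialgebraic, and finite on $G\cap R$, with $\omega(v)\geq\frac12\|v\|^2$. Then
\begin{equation}\label{eq:g}
g(x):=-\min_{v\in G}\{\omega(v)+\langle v,x\rangle\}
\end{equation}
is a finite convex semialgebraic function with $\Lc(\R^n,g)=\conv(\dom\omega)$. Moreover, there is a thin set $A$ such that, for each $u\notin R$, the function $g_u$ has a minimizing sequence in $A$ that tends to infinity.
\end{lemma}

\begin{proof}
The growth and lower semicontinuity of $\omega$ ensure that the minimum is finite and attained. Extend $\omega$ by $+\infty$ outside $G$. Then $g(x)=\omega^*(-x)$ and $\inf g_u=-\omega^{**}(u)$. The convex hull of a proper lower semicontinuous function of superlinear growth is proper and lower semicontinuous \cite[Corollary 3.47]{RW}, so it equals the biconjugate. This gives $\Lc(\R^n,g)=\conv(\dom\omega)$, which is a dense subset of $D$.

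Since $G\subset D$, for all $x,\nu\in\R^n$ and $t>0$ we have
\begin{equation}\label{eq:rec}
g_u(x+t\nu)\leq g_u(x)-t\inf_{v\in D}\langle\nu,v-u\rangle .
\end{equation}
If $u\in\partial D$, then $g_u$ does not increase in the direction of an inner normal at $u$. So $g_u$ has a minimizing sequence in $\R^n$ that tends to infinity. Note that $D\setminus R\subset\partial D$. We divide the parameters $u\notin R$ into three classes, and take for $A$ the union of three thin sets.

\textit{Case 1: $u\notin D$.} By Lemma \ref{lm:cone} and \eqref{eq:rec}, $g_u$ tends to $-\infty$ along a ray in the thin cone $V$.

\textit{Case 2: $u\in G\setminus R$.} For $t\geq1$, choose a point $a(u,t)$, semialgebraically in $(u,t)$, such that
$$\|a(u,t)\|\geq t,\qquad g_u(a(u,t))\leq\max\{-t,\ \inf g_u+1/t\}.$$
Since $\dim(G\setminus R)\leq n-2$, these points form a thin set.

\textit{Case 3: $u\in\partial D\setminus G$.} Let $\Sigma$ be the set of points where $g$ is not differentiable. It is semialgebraic and has measure zero, so it is thin. If $v$ attains the minimum in \eqref{eq:g}, then $-v$ is a subgradient of $g$ at $x$. Hence
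$$\|\nabla g_u(x)\|\geq\varepsilon:=\dist(u,G)>0\quad\text{for all }x\notin\Sigma .$$
We now use Ekeland's penalization \cite{Eke}. Take a minimizing sequence $\{y^k\}$ of $g_u$ that tends to infinity. The function $x\mapsto g_u(x)+\frac\varepsilon2\|x-y^k\|$ is coercive, because $\Lc(\R^n,g)$ contains a point within distance $\varepsilon/4$ of $u$. Let $a^k$ be a minimizer. If $g$ were differentiable at $a^k$, we would have $\|\nabla g_u(a^k)\|\leq\varepsilon/2$. Thus $a^k\in\Sigma$. Furthermore,
$$g_u(a^k)+\tfrac\varepsilon2\|a^k-y^k\|\leq g_u(y^k),$$
so $\{a^k\}$ is a minimizing sequence. If $\inf g_u=-\infty$, it tends to infinity by the continuity of $g$. Otherwise $\|a^k-y^k\|\to0$, and the same conclusion holds. \qed
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For a set $R\subset\R^n$, $n\geq2$, the following conditions are equivalent:
\begin{description}
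\item[\rm(a)] $R$ is semialgebraic, and the set $D=\cconv R$ satisfies
$$\inte D\subset R\quad\text{and}\quad\dim(\ext D)\leq n-2;$$
\item[\rm(b)] there is a polynomial $f$ on $\R^n$ such that $\Sol(\R^n,f_u)$ is nonempty and bounded for $u\in R$, and empty for $u\notin R$;
\item[\rm(c)] $R=\Rc(K,f)$ or $R=\Rb(K,f)$ for some polynomial $f$ and some nonempty closed semialgebraic set $K\subset\R^n$.
\end{description}
\end{theorem}

\begin{proof}
The implication $\rm(b)\Rightarrow(c)$ is trivial, and $\rm(c)\Rightarrow(a)$ follows from Proposition \ref{prop:nec}.

$\rm(a)\Rightarrow(b)$ If $R=\emptyset$, take $f=x_1^3$. Otherwise, let $T=R\cap\partial D$, and let $(q,w)$ be an admissible pair with $T(q,w)=T$, as in Proposition \ref{prop:pair}. Select semialgebraically one point of $\Gamma_{q,w}(u)$ for each $u\in T$. These points form a thin set $X$. Let $G$ be given by Lemma \ref{lm:G}, and let $g$ and $A$ be given by Lemma \ref{lm:escape} for $\omega=w|_G$. By (A2), $g\leq q$. Let $f$ be the polynomial given by Theorem \ref{thm:approx} for $q$, $\varphi=g$, $A$, $X$, and $N=1$.

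Let $u\in\inte D$. Since $f\geq g$, we have $\Lc(\R^n,f)\supset\conv G\supset\inte D$. By Proposition \ref{prop:int}, $\Sol(\R^n,f_u)$ is nonempty and bounded.

Let $u\in T$. As $u\in G$, one has $f_u\geq g_u\geq-w(u)$. At the selected point of $\Gamma_{q,w}(u)$, one has $f_u=q_u=-w(u)$, so this point is a solution. Every solution $x$ therefore satisfies $f_u(x)=g_u(x)=-w(u)$, and Theorem \ref{thm:approx}(i) gives $q(x)=g(x)$. Hence $\Sol(\R^n,f_u)\subset\Gamma_{q,w}(u)$, which is bounded by (A4).

Let $u\notin R$, and suppose that $x\in\Sol(\R^n,f_u)$. By Lemma \ref{lm:escape} and Remark \ref{rmk:inf}, $\inf f_u=\inf g_u$. Hence $f(x)=g(x)$, and $x$ minimizes $g_u$. Theorem \ref{thm:approx}(i) gives $q(x)=g(x)$. Since $q\geq g$, the point $x$ also minimizes $q_u$, so $u=-\nabla q(x)$. Now let $v\in G$ attain the minimum in \eqref{eq:g} at $x$. The equality $q(x)=g(x)$ says that $x\in\Gamma_{q,w}(v)$, and Remark \ref{rmk:contact} yields $v=-\nabla q(x)=u$. Thus $u\in D$ and $\Gamma_{q,w}(u)\neq\emptyset$. It follows that $u\in\inte D\cup T=R$, a contradiction. \qed
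\end{proof}

Together with Remark \ref{rmk:dev}, the theorem has the following consequences.

\begin{corollary}\label{cor:hyp}
Every semialgebraic subset of a hyperplane in $\R^n$ is the solvability set of a polynomial on $\R^n$. These are the only solvability sets of polynomials that have empty interior.
\end{corollary}

\begin{corollary}\label{cor:plane}
A subset of $\R^2$ with nonempty interior is the solvability set of a polynomial if and only if it is the union of the interior of a convex polygon, bounded or not, and a semialgebraic subset of the boundary of this polygon.
\end{corollary}

\begin{example}
There is a polynomial $f$ on $\R^2$ such that $f_u$ attains its infimum exactly when $u$ lies in the open square $(-1,1)^2$ or is one of its four vertices. No polynomial problem on a closed semialgebraic subset of $\R^2$ has a disc as its solvability set. In $\R^3$, a circle, a solid circular cylinder, and the convex hull of $\{(t,t^2,t^3):|t|\leq1\}$ are solvability sets of polynomials, whereas a ball is not.
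\end{example}

The next theorem describes the sets of parameters with finite optimal value. Equivalently, it describes the domains of the Fenchel conjugates of polynomials.

\begin{theorem}\label{thm:dom}
A set $R\subset\R^n$ equals $\Lc(\R^n,f)$ for some polynomial $f$ if and only if $R$ is convex and semialgebraic, and $\overline R$ is developable.
\end{theorem}

\begin{proof}
The necessity follows from Propositions \ref{prop:int} and \ref{prop:nec}. For the sufficiency, we may again assume that $R\neq\emptyset$. By convexity, $R$ contains the interior of $D=\overline R$, so Lemma \ref{lm:G} provides a set $G$. The set $\conv(G\cap R)$ is dense in $D$, so it contains $\inte D$. It also contains $R\cap\partial D$ and lies in $R$. Thus $\conv(G\cap R)=R$.

Write $G\cap R$ as a finite union of locally closed semialgebraic sets $S_i$. Put
$$\omega_i(v):=\|v\|^2+\frac1{\dist(v,\overline{S_i}\setminus S_i)}\quad\text{for }v\in S_i,$$
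where the last term is omitted if $S_i$ is closed, and put $\omega_i:=+\infty$ elsewhere. Then $\omega:=\min_i\omega_i$ is lower semicontinuous and $\dom\omega=G\cap R$. Let $g$ and $A$ be given by Lemma \ref{lm:escape}, so that $\Lc(\R^n,g)=R$. By Lemma \ref{lm:basic}(a), $g\leq\rho^L$ for some $L$. Apply Theorem \ref{thm:approx} with $q=\rho^L$, $\varphi=g$, this set $A$, $X=\emptyset$, and $N=1$. The resulting polynomial satisfies $f\geq g$, so $R\subset\Lc(\R^n,f)$. For $u\notin R$, Remark \ref{rmk:inf} gives $\inf f_u=\inf g_u=-\infty$. \qed
\end{proof}

\section{Problems with a Prescribed Kernel}\label{sec:kernel}

This section determines what the kernel of an unconstrained polynomial problem says about the interior of its solvability set. The separation property in Proposition \ref{prop:normal} turns out to be the only restriction.

\begin{theorem}\label{thm:kernel}
Let $h$ be a nonzero nonnegative form of degree at least two on $\R^n$, let $Z$ be its zero set, and let $\Omega\subset\R^n$ be nonempty and open. The following conditions are equivalent:
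\begin{description}
\item[\rm(a)] $\Omega=\inte\Rc(\R^n,f)$ for some polynomial $f$ of degree at least two with $\K(\R^n,f)=Z$;
\item[\rm(b)] $\Omega$ is semialgebraic and, for each $u\notin\Omega$, there is a unit vector $\nu\in Z$ such that $\langle\nu,v-u\rangle\geq0$ for all $v\in\Omega$;
\item[\rm(c)] for every sufficiently large integer $k$, there is a polynomial $f$ with leading form $h^k$ such that $\Rb(\R^n,f)=\Rc(\R^n,f)=\Lc(\R^n,f)=\Omega$.
\end{description}
\end{theorem}

\begin{proof}
The implication $\rm(c)\Rightarrow(a)$ is clear, and $\rm(a)\Rightarrow(b)$ follows from Propositions \ref{prop:int}--\ref{prop:nec}.

$\rm(b)\Rightarrow(c)$ Put $\delta(v):=\min\{1,\dist(v,\R^n\setminus\Omega)\}$, with $\delta=1$ if $\Omega=\R^n$, and
$$g(x):=-\inf_{v\in\Omega}\Big\{\|v\|^2+\frac1{\delta(v)}+\langle v,x\rangle\Big\}.$$
The function $g$ is finite, convex, and semialgebraic, and $\Omega\subset\Lc(\R^n,g)$. Let $u\notin\Omega$, and let $\nu$ be as in (b). For $v\in\Omega$, the open ball of radius $\delta(v)$ centered at $v$ lies in $\Omega$, so $\langle\nu,v-u\rangle\geq\delta(v)$. Hence, for $t>0$,
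\begin{equation}\label{eq:sqrt}
g_u(t\nu)\leq-\inf_{v\in\Omega}\Big\{\frac1{\delta(v)}+t\delta(v)\Big\}\leq-2\sqrt t .
\end{equation}

By Lemma \ref{lm:basic}, there are $L$ and $N$ such that $g\leq\rho^L$, and $h\leq1$ on $\Bo_N(a)$ for every $a\in Z$. Let $p$ be the polynomial given by Theorem \ref{thm:approx} for $q=\rho^L$, $\varphi=g$, $A=Z$, $X=\emptyset$, and this $N$. If $k\deg h>\deg p$, then $f:=h^k+p$ has leading form $h^k$. Since $f\geq g$, Proposition \ref{prop:int} gives $\Omega\subset\Rb(\R^n,f)$. For $u\notin\Omega$ and $t>0$, Theorem \ref{thm:approx}(iii) and \eqref{eq:sqrt} provide a point $x\in\Bo_N(t\nu)$ with $f_u(x)\leq2+\|u\|-2\sqrt t$. Therefore $u\notin\Lc(\R^n,f)$. \qed
\end{proof}

We close with two instances of Theorem \ref{thm:kernel}.

\begin{example}
The kernel in Example \ref{ex:square} is the union of the two coordinate axes, i.e., the zero set of $h=x_1^2x_2^2$. The nonempty interiors of the solvability sets with this kernel are exactly the products of two nonempty open intervals, bounded or not. In $\R^3$, the open double cone $\{u:\sqrt{u_1^2+u_2^2}+|u_3|<1\}$ is the solvability set of a polynomial whose leading form is an even power of $x_1^2+x_2^2-x_3^2$.
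\end{example}

\end{document}
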